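# Operator learning with PCA-Net: a characterization of algebraic complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural operators cannot approximate general Lipschitz or $C^k$ operators at an algebraic rate, yet they achieve such rates for many PDEs. This paper identifies a structure that is both sufficient and necessary. First, every evolution that is stable, translation invariant and local is shown to be approximable by ReLU networks of algebraic size, and learnable from algebraically many samples. No differential equation or numerical scheme is assumed, and solutions may have shocks or kinks. Second, a converse is proved. Every operator that PCA-Net approximates robustly at an algebraic rate is a linear observable of such an evolution, and one explicit Hamilton–Jacobi system serves for all of them. For Hölder operators and Gaussian inputs with algebraically decaying spectrum, robustness is automatic. In that setting the result characterizes the operators that escape the curse of parametric complexity, for networks whose weights are at most exponentially large.

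## 1 Introduction

Neural operators approximate maps between function spaces from data. PCA-Net (Hesthaven and Ubbiali, 2018; Bhattacharya et al., 2021) is among the simplest: it composes a linear encoder, a neural network and a linear decoder. It is universal, so the main question is its cost.

Lanthaler (2023) proved that no algebraic rate holds over the class of Lipschitz or $C^k$ operators, and called this the *curse of parametric complexity*. Stronger lower bounds have since been obtained for parameters (Lanthaler and Stuart, 2023), bits (Lanthaler, 2024) and samples (Kovachki et al., 2024; Adcock et al., 2024, 2025; Liu, 2026).

Algebraic rates have been obtained mainly in two ways. The first assumes strong regularity with respect to the input, such as holomorphy (Cohen et al., 2011; Schwab and Zech, 2019) or membership in a variation space (Yang and Shi, 2026). The second emulates a numerical method (Kovachki et al., 2021; Lanthaler, 2023). Recent results of the second kind treat whole families:

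- operators with stable and accurate spectral discretizations (Chandramoorthy et al., 2026);
- semilinear parabolic equations (Taniguchi and Sonoda, 2026; Schaeffer, 2026);
- convex monotone semigroups (Blessing et al., 2026).

These are the closest precedents for our upper bound. They rely on a prescribed form of the equation or scheme, or on convexity, and they give sufficient conditions.

Lanthaler (2023, Sections 3.4 and 4) posed the problem of characterizing the *entire* class of operators with an algebraic rate. Kovachki et al. (2024) note that even a partial characterization is lacking for PDE solution operators. Brugiapaglia et al. (2026) ask for scientifically relevant classes with algebraic sample complexity. This paper makes three contributions to these questions.

- **Locality overcomes the curse.** Theorem 6 gives algebraic parametric complexity for every semigroup that is stable, commutes with translations and is local. The data need only have some positive order of smoothness. One proof covers entropy solutions in $L^1$, nonconvex Hamilton–Jacobi equations in the supremum norm, and parabolic, dispersive and Navier–Stokes dynamics in $L^2$.
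- **Algebraic data complexity.** Theorem 8 shows that this nonparametric class can be learned from algebraically many input-output pairs, for every distribution on a bounded set of such data. Given short-time queries, the network can be constructed in polynomial time.
- **A characterization.** Theorem 9 shows that an operator has a robust algebraic rate if and only if it is a linear observable of such a semigroup. The semigroup can always be taken to be that of
$$
\partial_t w=|\partial_x w|-|\partial_y w|+f,\qquad \partial_t f+\partial_z f=0\qquad\text{on }\mathbb T^3. \tag{1}
$$

Several ideas are borrowed. Describing evolutions by axioms goes back at least to Alvarez et al. (1993). Our weak form of locality is a quantitative version of the additivity property in field theory (Brunetti et al., 2009). Lemma 11 abstracts the doubling of variables of Kuznetsov (1976) and Crandall and Lions (1984), and its random walk recalls the $\sqrt n$-lemma of Chernoff (1968). The converse uses the correspondence between monotone circuits and games (Goldschlager, 1977; Chandra et al., 1981). Equivalences between continuous dynamics and efficient computation are known for quantum systems (Lloyd, 1996) and polynomial ODEs (Bournez et al., 2017). For complexity-theoretic approximation rates in finite dimensions, see Kratsios et al. (2026).

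### 1.1 Overview

Section 2 defines algebraic rates, local semigroups and their observables. Section 3 states the results and sketches the arguments, and Section 4 discusses their limits. Complete proofs are in Appendices A and B.

### 1.2 Notation

The spaces $\mathcal X,\mathcal Y$ are separable real Hilbert spaces, $\mu$ is a probability measure on $\mathcal X$, and $\Psi^\dagger:\mathcal X\to\mathcal Y$ is the target operator. We assume throughout that
$$
\mathbb E_{u\sim\mu}\big[\|u\|^q+\|\Psi^\dagger(u)\|^q\big]<\infty\quad\text{for some }q>2. \tag{2}
$$
We write $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $T_zv=v(\cdot-z)$. The space $\mathcal T_K$ consists of the $\mathbb R^m$-valued trigonometric polynomials of degree at most $K$ in each variable. We identify them with their vectors of real Fourier coefficients, and $P_K$ is the Fourier truncation onto $\mathcal T_K$. For $x\ge1$, $\mathrm{poly}(x)$ denotes a quantity bounded by $Cx^C$. Constants $C$ depend only on the fixed data of a statement.

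## 2 PCA-Net and local semigroups

### 2.1 Algebraic rates

A PCA-Net is a map $\Psi=\mathcal D\circ\psi\circ\mathcal E$, where $\psi$ is a ReLU network and
$$
\mathcal Eu=(\langle u,\phi_j^{\mathcal X}\rangle)_{j\le d_{\mathcal X}},\qquad \mathcal D\zeta=\sum_{j\le d_{\mathcal Y}}\zeta_j\phi_j^{\mathcal Y}
$$
for orthonormal families in $\mathcal X$ and $\mathcal Y$. As in the definition of algebraic rates in Lanthaler (2023), these families are arbitrary; Remark 10 returns to PCA bases. Let $\mathrm{size}(\psi)$ be the number of nonzero weights and biases, and let $|\psi|$ be their largest modulus. Set
$$
\mathrm{cplx}(\Psi)=\mathrm{size}(\psi)+d_{\mathcal X}+d_{\mathcal Y}+\log(1+|\psi|).
$$

**Definition 1.** The operator $\Psi^\dagger$ has an *algebraic rate* if for every $\epsilon\in(0,1)$ there is a PCA-Net with $\mathrm{cplx}(\Psi)\le\mathrm{poly}(1/\epsilon)$ and $\|\Psi^\dagger-\Psi\|_{L^2_\mu}\le\epsilon$. The rate is *robust* if these PCA-Nets can be chosen so that, for some $\eta\ge1/\mathrm{poly}(1/\epsilon)$,
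$$
\mathbb E_{u\sim\mu}\Big[\sup_{|\xi-\mathcal Eu|_\infty\le\eta}\|\Psi^\dagger(u)-\mathcal D\psi(\xi)\|^2\Big]\le\epsilon^2. \tag{3}
$$

**Remark 2.** Robustness means that accuracy survives rounding the encoded input to $O(\log(1/\epsilon))$ decimal places. The logarithmic term in $\mathrm{cplx}$ is absent in Lanthaler (2023). It still allows exponentially large weights, as do the approximation spaces of Kovachki et al. (2024).

### 2.2 Local semigroups

Let $V$ be one of the spaces $L^p$ with $1\le p<\infty$, $C^0$, or $H^\sigma$ with $\sigma\in\mathbb R$, of $\mathbb R^m$-valued fields on $\mathbb T^n$. In the first two cases any norm on $\mathbb R^m$ may be used. Fix $L\ge1$, $\gamma>0$ and an integer $r\ge1$ with $C^r\hookrightarrow V\hookrightarrow H^{-r}$.

Let $S_t:V\to V$, $0\le t\le1$, be maps with $S_0=\mathrm{id}$ and $S_{t+s}=S_t\circ S_s$. The *interaction* of two perturbations $a,b$ of a state $v$ is
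$$
I_t(v;a,b)=S_t(v+a+b)-S_t(v+a)-S_t(v+b)+S_tv.
$$

**Definition 3.** The family $S$ is a *local semigroup* if it has the following properties.

- **(S) Stability.** $\|S_tv-S_tv'\|_V\le e^{Lt}\|v-v'\|_V$ and $\|S_t0\|_V\le L$.
- **(T) Translation invariance.** $S_tT_z=T_zS_t$ for all $z$.
- **(L) Locality**, in one of two forms.
  - **(La)** The support of $S_tv-S_tv'$ lies within distance $Lt$ of the support of $v-v'$.
  - **(Lb)** $V=H^\sigma$, and $\|I_t(v;a,b)\|_V\le Lt^{1+\gamma}(H/\rho)^r$ whenever $v,a,b$ are smooth with $C^r$ norms at most $H$, and the supports of $a$ and $b$ are at distance at least $\rho$. Here $H\ge1\ge\rho>0$ are arbitrary.

The *constants* of $S$ are $V,L,\gamma,r$ and the choice between (La) and (Lb).

Condition (La) is finite speed of propagation. Condition (Lb) asks only that separated perturbations do not interact to first order in time. It allows diffusion, dispersion and nonlocal linear terms such as the pressure projection.

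**Example 4.** The following equations generate local semigroups.

(a) Scalar conservation laws $\partial_tv+\operatorname{div}F(v)=0$ with globally Lipschitz flux satisfy (La) in $L^1$ (Kruzhkov, 1970).

(b) Hamilton–Jacobi equations $\partial_tv=F(\nabla v)$ with Lipschitz, possibly nonconvex, $F$ satisfy (La) in $C^0$ (Crandall and Lions, 1983).

(c) Symmetric hyperbolic systems $\partial_tv+\sum_jA_j\partial_jv=F(v)$ with constant $A_j$ and Lipschitz $F$ satisfy (La) in $L^2$.

(d) Consider $\partial_tv=A(v)$, where $A(v)=\sum_kB_kF_k(v,\dots,\nabla^lv)$ is a finite sum. The $B_k$ are Fourier multipliers of polynomial growth, and the $F_k$ are smooth with derivatives of polynomial growth. Suppose that $L\,\mathrm{id}-A$ is maximal monotone in $H^\sigma$ (Brezis, 1973). The energy estimate gives
$$
\|S_tv-v-tA(v)\|_V\le e^L\!\int_0^t\|A(v+sA(v))-A(v)\|_V\,ds\le Ct^2(1+\|v\|_{C^r})^r
$$
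for large $r$. The map $v\mapsto v+tA(v)$ has no interaction between separated perturbations. Hence (Lb) holds with $\gamma=1$, after increasing $L$.

Case (d) includes the reaction–diffusion, Cahn–Hilliard, Kuramoto–Sivashinsky and nonlinear Schrödinger equations, once the nonlinearity is cut off outside the range of the solutions of interest. It also includes bounded solutions of the Navier–Stokes equations, written as $\partial_tv=\mathrm{Re}^{-1}\Delta v-\mathbb P\operatorname{div}\Theta(v)$. Here $\mathbb P$ is the Leray projection and $\Theta$ is a cut-off of $v\otimes v$. Space-dependent sources can be carried as extra components of the state, as in (1).

### 2.3 Observables

For $\beta\in(0,1]$ and $M\ge1$, set
$$
\|v\|_\beta=\|v\|_V+\sup_{z\ne0}|z|^{-\beta}\|T_zv-v\|_V,\qquad \mathcal K_M=\{v:\|v\|_\beta\le M\}.
$$

**Definition 5.** The operator $\Psi^\dagger$ is a *linear observable* of $S$ if there exist:

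- a continuous affine map $R:\mathcal X\to V$ with $\mathbb E\|Ru\|_\beta^{q}<\infty$ for some $\beta\in(0,1]$ and $q>2$;
- bounded linear maps $Q_\epsilon:V\to\mathcal Y$, for $\epsilon\in(0,1)$, with
$$
\|Q_\epsilon\|\le\mathrm{poly}(1/\epsilon),\qquad\|\Psi^\dagger-Q_\epsilon\circ S_1\circ R\|_{L^2_\mu}\le\epsilon .
$$

Neither $R$ nor $S$ depends on $\epsilon$, and all the nonlinearity lies in $S_1$. The simplest case is $\Psi^\dagger=Q\circ S_1\circ R$ with $Q$ bounded. Dependence on $\epsilon$ allows read-outs of finite order, such as gradients or vorticity. For instance, if $Q$ is bounded on $H^s$ and $S_1Ru$ has finite mean square norm in $H^{s'}$ for some $s'>s$, one can take $Q_\epsilon=QP_K$. A converse needs some such freedom, since a bounded $Q$ forces $\Psi^\dagger$ to be Lipschitz.

## 3 Approximation theory

### 3.1 Overcoming the curse of parametric complexity

**Theorem 6 (Locality overcomes the curse).** Let $S$ be a local semigroup and let $\beta\in(0,1]$. For all $\epsilon\in(0,1)$ and $M\ge1$ there are $K\in\mathbb N$, $\eta>0$ and a ReLU network $\psi:\mathcal T_K\to\mathcal T_K$ such that
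$$
\|S_1v-\psi(\xi)\|_V\le\epsilon\qquad\text{whenever }v\in\mathcal K_M\text{ and }|\xi-P_Kv|_\infty\le\eta .
$$
The quantities $K$, $1/\eta$, $\mathrm{size}(\psi)$ and $|\psi|$ are at most $\mathrm{poly}(M/\epsilon)$. The polynomial depends only on $\beta$ and the constants of $S$.

*Sketch of proof.* We alternate short steps $S_\tau$ with a filter onto $\mathcal T_K$. For rough solutions, the filtering errors cannot simply be summed. We instead compare the filtered trajectory with all translates of the true one, which are themselves trajectories by (T). In a general norm, the errors then accumulate like a random walk. In a Hilbert norm, they do not accumulate at all.

This allows a time step so short that the range of interaction is much smaller than the wavelength $1/K$. By (L), one step is then a sum of local contributions. Each contribution sees the state only on a small cube, where a Taylor polynomial of *fixed* degree describes it accurately enough. It therefore depends on a fixed number of variables and can be tabulated. Appendix A gives the details.

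**Remark 7.** It is essential that locality holds at short times. Let $g$ be any $1$-Lipschitz functional on $C^0([-\frac14,\frac14])$ with $g(0)=0$, and define $F$ on $C^0(\mathbb T)$ by $F(v)(x)=g(v(x+\cdot))$. This map is nonexpansive, translation invariant and of finite range. Since $F(v)(0)=g(v)$, such maps inherit the lower bounds for Lipschitz functionals (Lanthaler, 2024). So do the semigroups $(v,v')\mapsto(v,v'+tF(v))$, which satisfy (S) and (T).

### 3.2 Data complexity

**Theorem 8.** Fix $\beta\in(0,1]$, and let $\mathfrak S$ be the class of all local semigroups with given constants. Let $\epsilon,\delta\in(0,1)$ and $M\ge1$.

1. There are a time $\tau$ and $\mathrm{poly}(M/\epsilon)$ smooth test functions $g$, all independent of $S\in\mathfrak S$, with the following property. A network as in Theorem 6 can be computed in $\mathrm{poly}(M/\epsilon)$ arithmetic operations from the vectors $P_KS_\tau g$, known to accuracy $1/\mathrm{poly}(M/\epsilon)$.
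2. In the supremum norm over $\mathcal K_M$, the set $\{S_1:S\in\mathfrak S\}$ has an $\epsilon$-net of cardinality at most $\exp(\mathrm{poly}(M/\epsilon))$.
3. There is an estimator $\hat S$, based on $\mathrm{poly}(M/\epsilon)\log(2/\delta)$ pairs $(v_i,S_1v_i)$, with the following property. For every $S\in\mathfrak S$ and every probability measure $\pi$ on $\mathcal K_M$, if the $v_i$ are i.i.d. from $\pi$, then $\mathbb E_{v\sim\pi}\|S_1v-\hat Sv\|_V^2\le\epsilon^2$ with probability at least $1-\delta$.

The learner needs only the constants, and no information on the form of the governing law. The proof is in Appendix A.4.

### 3.3 Characterization of algebraic rates

Let $S^\star$ be the viscosity solution semigroup of (1) on $C^0(\mathbb T^3;\mathbb R^2)$, with the maximum norm on $\mathbb R^2$.

**Theorem 9 (Characterization).** Under assumption (2), the following are equivalent.

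1. $\Psi^\dagger$ has a robust algebraic rate.
2. $\Psi^\dagger$ is a linear observable of some local semigroup.
3. $\Psi^\dagger$ is a linear observable of $S^\star$.

Suppose in addition that $\Psi^\dagger$ is Hölder continuous on a set of full measure. Suppose also that $u=\sum_j\xi_j\phi_j$ in an orthonormal basis, with independent coefficients satisfying $\sum_{j>d}\operatorname{Var}\xi_j\le Cd^{-\alpha}$ for some $\alpha>0$. Then 1–3 are equivalent to:

4. $\Psi^\dagger$ has an algebraic rate.

The last hypothesis holds for every Gaussian measure with eigenvalues $O(j^{-1-\alpha})$.

*Sketch of proof.* The implication 2⇒1 follows from Theorem 6. For 1⇒3, robustness lets us digitize the input and replace the network by a circuit of minima and maxima. The value of this circuit is the value of a game with alternating moves.

Equation (1) also describes a game, in which a maximizer steers $x$ and a minimizer steers $y$. We choose the source $f$ to fine both players for illegal moves, so that the two values agree up to a polynomial scale factor. The circuits for all accuracies fit side by side into one Lipschitz source. For 4⇒1, we resample the input within small cells. Appendix B gives the details.

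**Remark 10.** The circuit $\Phi$ constructed in Lemma 13 is itself a PCA-Net. Its weights and its Lipschitz constant are at most $\mathrm{poly}(1/\epsilon)$. So under the conditions of Theorem 9, exponentially large weights and unstable networks are never needed for an algebraic rate.

If the PCA projection error of $\mu$ decays algebraically, one can also use the exact PCA bases. Projecting the input adds $\mathrm{Lip}(\Phi)$ times the input projection error. Projecting the output onto as many PCA directions as the dimension of the span of the range of $\Phi$ adds at most $\|\Psi^\dagger-\Phi\|_{L^2_\mu}$, by optimality of PCA.

## 4 Conclusion

Finite smoothness with respect to the input does not make an operator tractable. Being generated by a stable, translation-invariant, local evolution does. Up to linear encoding and read-out, this mechanism accounts for every operator with a robust algebraic rate.

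The results have the following limits.

- The characterization concerns the existence of an algebraic rate. The exponents in the proofs are large, and the two directions do not preserve them.
- The converse does not address networks with superexponentially large weights.
- Definition 3 does not directly cover boundaries, or equations such as Euler's whose stability constant depends on derivatives of the solution.
- The estimator in Theorem 8(3) is not claimed to be computationally efficient.

## Appendix A. Proofs for local semigroups

Affine maps, minima and maxima are represented exactly by ReLU networks. A computation made of polynomially many such operations, with polynomially bounded coefficients, is therefore a network with polynomial size and weights. We use this without further comment.

For $v\in\mathcal T_K$, let $|v|_\infty$ denote the largest modulus of its coefficients. The embeddings of $V$ give
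$$
|v|_\infty\le CK^r\|v\|_V,\qquad\|v\|_V\le CK^{r+n}|v|_\infty,\qquad\|\partial^\alpha v\|_{L^\infty}\le C_\alpha K^{|\alpha|+n}|v|_\infty. \tag{4}
$$

### A.1 Filtered dynamics

Let $\kappa_K$ be a tensor product of Jackson kernels. It is a nonnegative, even trigonometric polynomial of degree at most $K$ in each variable, with integral one. A random vector $Z$ with density $\kappa_K$ on $[-\frac12,\frac12]^n$ satisfies $\mathbb EZ=0$ and $\mathbb E|Z|^2\le CK^{-2}$. Define
$$
\Pi v=\kappa_K*v=\mathbb E\,T_Zv\quad\text{under (La)},\qquad\Pi=P_K\quad\text{under (Lb)}.
$$
In both cases $\Pi$ maps $V$ into $\mathcal T_K$, has norm at most one on $V$, and satisfies $\Pi=\Pi P_K$.

**Lemma 11.** Let $v\in\mathcal K_M$ and $\tau=1/N$. Set $y_0=\Pi v$ and $y_{k+1}=\Pi S_\tau y_k$. Then, for $0\le k\le N$,
$$
\|y_k-S_{k\tau}v\|_V\le\begin{cases}CM(N/K^2)^{\beta/2}&\text{under (La)},\\ CMK^{-\beta}&\text{under (Lb)}.\end{cases}
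$$

*Proof.* Write $w_k=S_{k\tau}v$.

Under (La), let $e_k(z)=\|y_k-T_zw_k\|_V$ for $z\in\mathbb R^n$. Then $e_0(z)\le M\,\mathbb E|z-Z|^\beta$. Translations are isometries, so (T) and (S) give
$$
e_{k+1}(z)\le\mathbb E\|S_\tau y_k-S_\tau T_{z-Z}w_k\|_V\le e^{L\tau}\,\mathbb E\,e_k(z-Z).
$$
Iterating with independent copies $Z_0,\dots,Z_k$ and applying Jensen's inequality,
$$
e_k(0)\le e^LM\,\mathbb E|Z_0+\dots+Z_k|^\beta\le e^LM\big(C(N+1)K^{-2}\big)^{\beta/2}.
$$

Under (Lb), the space $V$ is a Hilbert space, so for all $y,w\in V$,
$$
\mathbb E\|y-T_Zw\|_V^2=\|y-\kappa_K*w\|_V^2+\mathbb E\|T_Zw-\kappa_K*w\|_V^2 .
$$
The projection $P_K$ is orthogonal and fixes $\kappa_K*w$. Replacing $y$ by $P_Ky$ therefore does not increase the left side.

Set $E_k^2=\mathbb E\|y_k-T_Zw_k\|_V^2$. It follows that
$$
E_{k+1}^2\le\mathbb E\|S_\tau y_k-S_\tau T_Zw_k\|_V^2\le e^{2L\tau}E_k^2,\qquad E_0^2\le\mathbb E\|v-T_Zv\|_V^2\le CM^2K^{-2\beta}.
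$$
By (T) and (S), we also have $\|T_zw_k-w_k\|_V\le e^LM|z|^\beta$. Hence $\|y_k-w_k\|_V\le E_k+CMK^{-\beta}\le CMK^{-\beta}$. ∎

### A.2 One time step

Let $\lambda$ be a large integer, and set
$$
K=\lambda^2,\qquad\rho=\lambda^{-3},\qquad a=2r+2n+2,\qquad\mathcal B=\{v\in\mathcal T_K:|v|_\infty\le\lambda^{2r+2}\}.
$$
By (4), every $v\in\mathcal B$ satisfies
$$
\|\partial^\alpha v\|_{L^\infty}\le C_\alpha\lambda^{a+2|\alpha|}. \tag{5}
$$

**Lemma 12.** There is an integer $N\le\mathrm{poly}(\lambda)$, with $N\le C\lambda^3$ under (La), such that the following holds for $\tau=1/N$. Some ReLU network $\psi_*$ with size and weights at most $\mathrm{poly}(\lambda)$ satisfies
$$
\|\psi_*(v)-\Pi S_\tau v\|_V\le C\tau/\lambda\qquad\text{for all }v\in\mathcal B .
$$

*Proof.* **Step 1: splitting into local contributions.** Let $x_1,\dots,x_J$, with $J=\lambda^{3n}$, enumerate the grid of mesh $\rho$ in $\mathbb T^n$. Take a smooth partition of unity $(\chi_j)$ with $\operatorname{supp}\chi_j\subset x_j+(-\rho,\rho)^n$ and $|\partial^\alpha\chi_j|\le C_\alpha\rho^{-|\alpha|}$.

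Split $\sum_{i<j}\chi_i=\theta_j+\theta_j'$, where $\theta_j$ collects the indices with $|x_i-x_j|_\infty\le2\rho$. Then $\theta_j$ and $\chi_j$ are supported in the cube $x_j+(-3\rho,3\rho)^n$. The supports of $\theta_j'$ and $\chi_j$ are at distance at least $\rho$. Define
$$
G_j(v)=S_\tau\big((\theta_j+\chi_j)v\big)-S_\tau(\theta_jv).
$$
Telescoping over the partial sums $\sum_{i\le j}\chi_iv$ gives the exact identity
$$
S_\tau v=S_\tau0+\sum_{j=1}^JG_j(v)+\sum_{j=1}^JI_\tau(\theta_jv;\chi_jv,\theta_j'v). \tag{6}
$$

Under (La), take $N=\lceil3L\rceil\lambda^3$. Pair the four terms of an interaction in the two possible ways. This shows that its support lies within $L\tau$ of the support of each of the two perturbations. Since $2L\tau<\rho$, the last sum in (6) vanishes.

Under (Lb), estimate (5) and the bounded overlap of the $\chi_i$ show that all arguments of $I_\tau$ have $C^r$ norm at most $C\lambda^{a+3r}$. The last sum in (6) therefore has norm at most $C\tau^{1+\gamma}\lambda^{3n+r(a+3r+3)}$. Take $N=\lambda^A$, where $A$ is a fixed integer with $\gamma A\ge3n+r(a+3r+3)+1$. The bound becomes $C\tau/\lambda$.

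**Step 2: reduction to a fixed number of variables.** Fix an integer $d>r$, independent of $\lambda$, such that $\lambda^{3n+a+3r-d}\le C\tau/\lambda$. This is possible because $1/\tau$ is bounded by a fixed polynomial in $\lambda$.

Let $p_j$ be the Taylor polynomial of $v$ at $x_j$ of degree $d-1$. On the cube $x_j+(-3\rho,3\rho)^n$, for $|\alpha|\le r$, estimate (5) gives
$$
|\partial^\alpha(v-p_j)|\le C\rho^{d-|\alpha|}\lambda^{a+2d}=C\lambda^{a+3|\alpha|-d}.
$$
The functions $\theta_j(v-p_j)$ and $(\theta_j+\chi_j)(v-p_j)$, extended by zero, thus have $C^r$ norm at most $C\lambda^{a+3r-d}$. By (S),
$$
\sum_j\|G_j(v)-G_j(p_j)\|_V\le C\lambda^{3n+a+3r-d}\le C\tau/\lambda .
$$

**Step 3: tabulation.** The polynomial $p_j$ is described by its coefficient vector $\zeta\in\mathbb R^s$. The dimension $s=m\binom{n+d-1}{n}$ is independent of $\lambda$. The vector $\zeta$ is a linear function of $v$ with coefficients at most $\mathrm{poly}(\lambda)$, and it lies in a box of side $\mathrm{poly}(\lambda)$ centered at the origin.

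Let $g(\zeta)$ be one Fourier coefficient of $\Pi G_j(p_j)$. Then $g(0)=0$. By (S) and (4), $g$ is $\Lambda$-Lipschitz in the maximum norm, where $\Lambda\le\mathrm{poly}(\lambda)$ depends only on $\lambda$ and the constants of $S$. Take a grid of mesh $h$ in the box and, following McShane (1934), set
$$
\hat g(\zeta)=\min_{\zeta'\in\text{grid}}\big(g(\zeta')+\Lambda|\zeta-\zeta'|_\infty\big). \tag{7}
$$
Then $g\le\hat g\le g+2\Lambda h$ on the box.

Define $\psi_*(v)$ as $\Pi S_\tau0$ plus the sum over $j$ of these approximations. By (4), the tabulation error in $V$ is at most $CJK^{r+n}\Lambda h$. This is at most $\tau/\lambda$ for some $h\ge1/\mathrm{poly}(\lambda)$. Since $s$ is fixed, the grid has $\mathrm{poly}(\lambda)$ points. Combining the three steps proves the lemma. ∎

### A.3 Proof of Theorem 6

Let $\lambda\ge M$, let $v\in\mathcal K_M$, and let $y_k$ be as in Lemma 11. Set
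$$
v_0=\Pi\xi,\qquad v_{k+1}=\psi_*(v_k),\qquad \psi(\xi)=v_N .
$$
By (4), some $\eta\ge1/\mathrm{poly}(\lambda)$ ensures that $\|v_0-y_0\|_V\le1/\lambda$. Whenever $v_k\in\mathcal B$, Lemma 12 gives
$$
\|v_{k+1}-y_{k+1}\|_V\le e^{L\tau}\|v_k-y_k\|_V+C\tau/\lambda .
$$
So if $v_0,\dots,v_{k-1}\in\mathcal B$, then $\|v_k-y_k\|_V\le C/\lambda$. In both cases Lemma 11 now yields
$$
\|v_k-S_{k\tau}v\|_V\le CM\lambda^{-\beta/2}. \tag{8}
$$
Hence $\|v_k\|_V\le CM$, and $|v_k|_\infty\le C\lambda^{2r+1}$ by (4). The constant is independent of $k$ and $\lambda$, so $v_k\in\mathcal B$ for large $\lambda$. By induction, (8) holds up to $k=N$. Choosing $\lambda=\lceil(CM/\epsilon)^{2/\beta}\rceil$ completes the proof. ∎

### A.4 Proof of Theorem 8

The network depends on $S$ only through the coefficients of $\Pi S_\tau0$ and the values $g(\zeta')$ in (7). Call these numbers the *table* of $S$. They are fixed linear combinations of Fourier coefficients of $S_\tau$ evaluated at fixed smooth functions. The table has $\mathrm{poly}(\lambda)$ entries, each of modulus at most $\mathrm{poly}(\lambda)$.

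Changing every entry by at most $h$ changes (7) by at most $h$. Lemma 12 remains valid with a larger constant. This proves part 1.

Now round the tables to multiples of $h$. At most $\exp(\mathrm{poly}(\lambda))$ rounded tables occur. Two semigroups with the same rounded table are approximated by the same network, so their time-one maps differ by at most $2\epsilon$ on $\mathcal K_M$. Choose one semigroup for each rounded table and rescale $\epsilon$. This proves part 2.

For part 3, let $\mathcal H$ be such a net at accuracy $\epsilon/2$. Let $\hat S$ be its first element that fits all $N'$ samples to within $\epsilon/2$; at least one element does. Suppose an element differs from $S_1$ by more than $\epsilon/2$ on a set of $\pi$-measure greater than $p$. It then fits the samples with probability at most $e^{-pN'}$.

All maps involved are bounded by $CM$ on $\mathcal K_M$. With probability at least $1-|\mathcal H|e^{-pN'}$, the mean square error is therefore at most $\epsilon^2/4+CM^2p$. Take $p=\epsilon^2/(2CM^2)$ and $N'\ge p^{-1}\log(|\mathcal H|/\delta)$. ∎

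## Appendix B. Proof of Theorem 9

In each construction it suffices to reach error $C\epsilon$, since $\epsilon$ can be rescaled.

### B.1 The game, and the implication 3⇒2

For initial data $(w_0,f_0)$, the second equation of (1) gives $f(t,x,y,z)=f_0(x,y,z-t)$. We use the following case of the representation theorem of Evans and Souganidis (1984).

Let $w_0,f_0$ be Lipschitz. A maximizer chooses a $1$-Lipschitz path $x(\cdot)$ starting at $x$, and a minimizer chooses a $1$-Lipschitz path $y(\cdot)$ starting at $y$. The payoff is
$$
w_0(x(t),y(t),z)+\int_0^tf_0\big(x(s),y(s),z-t+s\big)\,ds. \tag{9}
$$
Then $w(t,x,y,z)$ is the supremum, over nonanticipating strategies of the maximizer, of the infimum of (9) over paths of the minimizer. It is also the infimum, over such strategies of the minimizer, of the supremum over paths of the maximizer. The two values agree because the Hamiltonian is separated.

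Consequently, two solutions satisfy at each point
$$
|w-w'|\le\sup|w_0-w_0'|+t\sup|f_0-f_0'|,
$$
with suprema over the cube of half-side $t$ around that point. The estimate extends to continuous data by uniform approximation. Thus $S^\star$ satisfies (S), (T) and (La) with $L=2$, which proves 3⇒2.

### B.2 The implication 2⇒1

Fix $\epsilon$. By (S) and (T), $\|S_1v\|_\beta\le C(1+\|v\|_\beta)$. Also $\|\kappa_{K'}*w-w\|_V\le C(K')^{-\beta}\|w\|_\beta$. Hence there is $K'\le\mathrm{poly}(1/\epsilon)$ such that $Qw=Q_\epsilon(\kappa_{K'}*w)$ satisfies
$$
\|\Psi^\dagger-QS_1R\|_{L^2_\mu}\le2\epsilon .
$$
The norm of $Q$ and its rank $d_{\mathcal Y}$ are at most $\mathrm{poly}(1/\epsilon)$. Use an orthonormal basis of its range as the decoder.

For $M\ge1$, apply Theorem 6 with accuracy $\epsilon/(1+\|Q\|)$. The map $u\mapsto P_KRu$ is continuous, affine and of finite rank. It is therefore an affine function of $\mathcal Eu$ for a suitable encoder, with coefficients at most $\mathrm{poly}(M/\epsilon)$. Compose this affine function with the network and with $Q$. Finally, clip each output coordinate to $[-B,B]$, where $B=C\|Q\|M$ bounds $\|QS_1v\|$ on $\mathcal K_M$.

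If $\|Ru\|_\beta\le M$, the output is within $\epsilon$ of $QS_1Ru$. This remains true when $\mathcal Eu$ is perturbed by $1/\mathrm{poly}(M/\epsilon)$.

If $\|Ru\|_\beta>M$, the error under any perturbation is at most $C\sqrt{d_{\mathcal Y}}\,\|Q\|\,\|Ru\|_\beta$. This event contributes at most $C\sqrt{d_{\mathcal Y}}\,\|Q\|\,M^{1-q/2}$ in $L^2_\mu$. Since $Q$ was chosen before $M$, some $M\le\mathrm{poly}(1/\epsilon)$ makes the contribution at most $\epsilon$. ∎

### B.3 From networks to min–max circuits

We begin with three elementary facts.

*Clipping.* Suppose (3) holds for some $\eta\ge0$, and clip the outputs of $\psi$ to $[-B,B]$. Where $\|\Psi^\dagger(u)\|\le B$, the error does not increase. Elsewhere it is at most $(1+\sqrt{d_{\mathcal Y}})\|\Psi^\dagger(u)\|$, which contributes $C\sqrt{d_{\mathcal Y}}B^{1-q/2}$ in $L^2_\mu$. At the cost of doubling $\epsilon$, we may thus assume that the outputs are bounded by some $B\le\mathrm{poly}(1/\epsilon)$.

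*A good grid.* Let $\xi_1,\dots,\xi_d$ be orthonormal coordinates of $u$. Let $\eta,p\in(0,1]$ and $\kappa=p\eta/(4d)$. There are $\theta\in[0,\eta)$ and $H\le Cp^{-1/2}$ such that
$$
\mathcal G=\{\|u\|\le H,\ \operatorname{dist}(\xi_j,\theta+\eta\mathbb Z)\ge\kappa\text{ for all }j\}\quad\text{satisfies}\quad\mu(\mathcal G)\ge1-p. \tag{10}
$$
Indeed, for uniformly random $\theta$ the distance condition fails with probability at most $2d\kappa/\eta=p/2$. Markov's inequality handles the bound on $\|u\|$.

*The exceptional set.* By Hölder's inequality and (2), any approximation bounded in norm by $B'$ has an error on the complement of $\mathcal G$ whose $L^2_\mu$ norm is at most
$$
C(1+B')\,p^{1/2-1/q}. \tag{11}
$$

A *min–max circuit* is a list $g_1,\dots,g_W$ of functions on $\mathcal X$. Each is either affine, $g_i(u)=\langle a_i,u\rangle+b_i$, or the minimum or maximum of some earlier functions in the list.

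**Lemma 13.** Suppose $\Psi^\dagger$ has a robust algebraic rate. For every $\epsilon\in(0,1)$ there are a min–max circuit and vectors $\omega_i\in\mathcal Y$ such that $\Phi=\sum_ig_i\omega_i$ satisfies $\|\Psi^\dagger-\Phi\|_{L^2_\mu}\le\epsilon$. Both $W$ and a common bound $\Lambda\ge1$ on $\|a_i\|,|b_i|,\|\omega_i\|$ are at most $\mathrm{poly}(1/\epsilon)$.

*Proof.* Take a network satisfying (3), with $\eta\le1$ and outputs clipped at $B$. Apply (10) to $\xi=\mathcal Eu$. Choose $p\ge1/\mathrm{poly}(1/\epsilon)$ so that (11) is at most $\epsilon$ for $B'=\sqrt{d_{\mathcal Y}}(B+1)$.

For each $j$ and each threshold $t\in(\theta+\eta\mathbb Z)\cap[-H-1,H+1]$, form the two functions
$$
\max\big(-1,\min(1,\pm(\xi_j-t)/\kappa)\big). \tag{12}
$$
On $\mathcal G$ they equal $\pm\operatorname{sgn}(\xi_j-t)$. These signs determine the largest threshold $\bar\xi_j$ below $\xi_j$, and $|\bar\xi-\xi|_\infty\le\eta$.

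Let $c=\mathrm{cplx}(\Psi)$. After neurons with no nonzero incoming weight or bias are deleted, $\psi$ has at most $c$ neurons, with weights at most $e^c$. Values and rounding errors thus grow by a factor of at most $\exp(\mathrm{poly}(c))$ through the network. Fixed-point arithmetic with $\mathrm{poly}(1/\epsilon)$ digits therefore computes numbers $z_i\in[-B,B]$ within $\eta'=\epsilon/\sqrt{d_{\mathcal Y}}$ of $\psi_i(\bar\xi)$.

Put $P=\lceil B/\eta'\rceil$. With the rounded weights and thresholds hard-wired, a Boolean circuit of size $\mathrm{poly}(1/\epsilon)$ maps the input signs to the signs
$$
s_{il}=\operatorname{sgn}\big(z_i-(l+\tfrac12)\eta'\big),\qquad -P\le l<P,
$$
where $\operatorname{sgn}0=1$. They satisfy $|\frac{\eta'}2\sum_ls_{il}-z_i|\le\eta'/2$.

By De Morgan's laws, doubling the circuit moves all negations to the inputs, where (12) supplies both signs. Replace AND by min and OR by max, and set
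$$
\Phi=\frac{\eta'}2\sum_{i,l}s_{il}\,\phi_i^{\mathcal Y}.
$$
On $\mathcal G$ we have $\|\Phi(u)-\mathcal D\psi(\bar\xi)\|\le2\epsilon$, so (3) controls the error there. For every $u$, the nodes $s_{il}$ lie in $[-1,1]$. Hence $\|\Phi(u)\|\le B'$, and (11) controls the rest. ∎

### B.4 The implication 1⇒3

For each $k\ge1$, take the circuit of Lemma 13 with accuracy $2^{-k}$. We call the associated construction *level $k$*, and suppress $k$ from the notation where possible.

**Layering.** Let $D=2W$. Put $g_i^D=g_i$ if node $i$ is affine, and $g_i^D=0$ otherwise. For odd $\nu$, let $A_\nu(i)$ be the set of inputs of $i$ if $i$ is a min gate. For even $\nu$, do the same for max gates. In all other cases let $A_\nu(i)=\{i\}$. For $\nu=D,\dots,1$, define
$$
g_i^{\nu-1}=\min_{j\in A_\nu(i)}g_j^\nu\quad(\nu\text{ odd}),\qquad g_i^{\nu-1}=\max_{j\in A_\nu(i)}g_j^\nu\quad(\nu\text{ even}). \tag{13}
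$$
By induction, a node of depth $l$ has its correct value for all $\nu\le D-2l$. Hence $g_i^0=g_i$. Moreover, $|g_i^\nu(u)|\le\Lambda(1+\|u\|)$.

**Geometry.** Let $H\ge1$, to be chosen below, and set
$$
\Gamma=\Lambda(1+H),\quad h=\frac{2^{-k}}{100\,WD},\quad\ell=4Wh,\quad\delta=\frac{h^2}{8\Gamma D},\quad p_i=2^{-k-1}+4hi .
$$
The interval $I=[p_1,p_W]$ has length less than $\ell$. Its $2h$-neighborhood lies in $(2^{-k-1},2^{-k})$, and $(4D+5)\ell\le1$.

Round $\nu\in\{1,\dots,D\}$ has a moving period and a checking period,
$$
\mathsf M_\nu=[4\nu\ell,(4\nu+1)\ell],\qquad \mathsf C_\nu=[(4\nu+2)\ell,(4\nu+3)\ell].
$$
The maximizer's permitted set of (position, time) pairs is
$$
Z^+=\big(\{p_1,\dots,p_W\}\times\mathbb T\big)\cup\bigcup_{\nu\text{ even}}I\times\mathsf M_\nu .
$$
The minimizer's set $Z^-$ is defined in the same way with odd $\nu$. Using the maximum metric on $\mathbb T^2$, define the penalties
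$$
P^\pm=\big(h-|\operatorname{dist}(\cdot,Z^\pm)-h|\big)_+ .
$$

Let $\chi_i(x)=\min\big(1,(2-|x-p_i|/h)_+\big)$. Let $\zeta_\nu$ be the symmetric tent function on $\mathsf C_\nu$ with integral one. Define the fines
$$
c_\nu(i,j)=\mathbf 1[j\notin A_\nu(i)]\quad(\nu\text{ odd}),\qquad c_\nu(i,j)=-\mathbf 1[i\notin A_\nu(j)]\quad(\nu\text{ even}).
$$

**Initial data.** Level $k$ contributes
$$
\begin{aligned}
w^{(k)}(x,y,z)&=\delta\sum_{i,j}g_i^D(u)\,\chi_i(x)\chi_j(y),\\
f^{(k)}(x,y,z)&=P^-(y,z)-P^+(x,z)+2\Gamma\delta\sum_{\nu,i,j}c_\nu(i,j)\,\zeta_\nu(z)\chi_i(x)\chi_j(y).
\end{aligned}
$$
Set $Ru=\big(\sum_kw^{(k)},\sum_kf^{(k)}\big)$.

The penalties are $1$-Lipschitz. Each summand of the fines has Lipschitz constant at most $C\Gamma\delta/h^2\le C$. Each summand of $w^{(k)}$ has Lipschitz constant at most $C(1+\|u\|)$. Within each of these four families ($P^+$, $P^-$, fines and $w$), taken over all levels, the sets where the summands are nonzero are disjoint. Summing therefore at most doubles the Lipschitz constant. So $R$ is continuous and affine, and $\|Ru\|_\beta\le C(1+\|u\|)$ with $\beta=1$.

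**Lemma 14.** Let $w$ be the first component of $S_1^\star Ru$. At every level and for every $i$,
$$
w(p_i,p_1,0)=\delta g_i(u)\quad\text{if }\|u\|\le H,\qquad|w(p_i,p_1,0)|\le3D\delta\Lambda(1+\|u\|)\quad\text{otherwise}.
$$

*Proof.* We use (9) with $t=1$ and $z=0$. By periodicity, the running payoff is $f_0(x(s),y(s),s)$.

Suppose the maximizer stays in the set $Z^+$ of level $k$. Then all penalties $P^+$ vanish. The fines and terminal payoffs of the other levels also vanish, and the penalties $P^-$ of the other levels are nonnegative. The payoff is therefore at least
$$
\int_0^1P^-(y(s),s)\,ds+(\text{fines of level }k)+w^{(k)}(x(1),y(1),0). \tag{14}
$$
The fines have total modulus at most $2\Gamma D\delta$, and the last term has modulus at most $\delta\Lambda(1+\|u\|)$. If $\|u\|>H$, standing still thus guarantees at least $-3D\delta\Lambda(1+\|u\|)$. The same argument for the minimizer gives the corresponding upper bound. This proves the second assertion.

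Now let $\|u\|\le H$, so that $|g_j^\nu|\le\Gamma$ for all $j,\nu$. Put $i_0=i$. The maximizer uses the following nonanticipating strategy.

- She rests except during the periods $\mathsf M_\nu$ with $\nu$ even.
- At the start of such a period, she finds the point $p_j$ nearest to $y$, breaking ties by index.
- She then travels to $p_{i_\nu}$, where $i_\nu$ maximizes $g^\nu$ over $A_\nu(j)$.

This is feasible because $|I|<\ell$, and she remains in $Z^+$. There are two cases.

*Case 1: the minimizer reaches distance $h$ from $Z^-$.* Let $s_0$ be the first such time. The distance is $1$-Lipschitz in $s$ and vanishes at $s=0$. So $s_0\ge h$, and $P^-(y(s),s)\ge h-(s_0-s)$ on $[s_0-h,s_0]$. The integral in (14) is then at least $h^2/2=4\Gamma D\delta$. The payoff is at least $(2D-1)\Gamma\delta\ge\delta g_i(u)$.

*Case 2: the minimizer stays at distance less than $h$ from $Z^-$.* For odd $\nu$, consider the time interval $[(4\nu+2)\ell,(4\nu+7)\ell]$, extended to time $1$ when $\nu=D-1$. It contains $\mathsf C_\nu$, $\mathsf M_{\nu+1}$ and $\mathsf C_{\nu+1}$. Modulo one, it lies at distance at least $\ell\ge h$ from every odd moving period. On this interval $y$ is therefore within $h$ of one of the points $p_j$. By continuity the index is constant; call it $i_\nu$.

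It follows that the fines of all even rounds are zero. The fine of an odd round is $2\Gamma\delta$ if $i_\nu\notin A_\nu(i_{\nu-1})$, and zero otherwise. The terminal payoff is $\delta g^D_{i_D}$.

If some fine is nonzero, the payoff is at least $\Gamma\delta\ge\delta g_i(u)$. Otherwise all moves are legal. By (13) and the maximizer's choices, $g^\nu_{i_\nu}$ is then nondecreasing in $\nu$. The payoff is at least $\delta g^D_{i_D}\ge\delta g^0_{i_0}=\delta g_i(u)$.

Both cases give $w(p_i,p_1,0)\ge\delta g_i(u)$.

For the reverse inequality, the minimizer stays in $Z^-$. In each odd moving period he finds the point $p_j$ nearest to $x$ and travels to a minimizer of $g^\nu$ over $A_\nu(j)$. If the maximizer reaches distance $h$ from $Z^+$, the payoff is at most $-(2D-1)\Gamma\delta\le\delta g_i(u)$.

Otherwise her index is $i_0$ on $[0,7\ell]$. For even $\nu$ it is constant on $[(4\nu+2)\ell,(4\nu+7)\ell]$, extended to time $1$ when $\nu=D$. The fines of odd rounds vanish, and an illegal move by the maximizer makes the payoff at most $-\Gamma\delta$. If all moves are legal, $g^\nu_{i_\nu}$ is nonincreasing. In every case the payoff is at most $\delta g_i(u)$. ∎

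**Read-out.** Define
$$
Q^{(k)}(w,f)=\delta^{-1}\sum_iw(p_i,p_1,0)\,\omega_i .
$$
By Lemma 14,
$$
\|Q^{(k)}S_1^\star Ru-\Phi(u)\|\le4DW\Lambda^2(1+\|u\|)\,\mathbf 1[\|u\|>H].
$$
By (2), the right side has $L^2_\mu$ norm at most $CDW\Lambda^2H^{1-q/2}$. The quantities $D,W,\Lambda$ do not depend on $H$, so some $H\le\mathrm{poly}(2^k)$ makes this at most $2^{-k}$. With this choice,
$$
\|\Psi^\dagger-Q^{(k)}S_1^\star R\|_{L^2_\mu}\le2^{1-k},\qquad\|Q^{(k)}\|\le W\Lambda/\delta\le\mathrm{poly}(2^k).
$$
Hence $\Psi^\dagger$ is a linear observable of $S^\star$. ∎

### B.5 The implication 4⇒1

The implication 1⇒4 is immediate. For the converse, let $\vartheta\in(0,1]$ be a Hölder exponent of $\Psi^\dagger$. Let $\Psi=\mathcal D\circ\psi\circ\mathcal E$ have error at most $\epsilon$, complexity at most $\mathrm{poly}(1/\epsilon)$, and outputs clipped at $B\le\mathrm{poly}(1/\epsilon)$.

Choose $d\le\mathrm{poly}(1/\epsilon)$ with $\sum_{j>d}\operatorname{Var}\xi_j\le\epsilon^{2/\vartheta}$, and set $\eta=\epsilon^{1/\vartheta}/\sqrt d$. Apply (10) to the independent coefficients $\xi_1,\dots,\xi_d$. Choose $p\ge1/\mathrm{poly}(1/\epsilon)$ so that (11) is at most $\epsilon$ for $B'=\sqrt{d_{\mathcal Y}}B$.

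The grid $\theta+\eta\mathbb Z$ divides $\mathbb R$ into cells. For each $j\le d$ and each cell $c$, draw a representative $\xi_{j,c}$ from the law of $\xi_j$ conditioned on $c$. For a cell of probability zero, use any of its points. Draw also a copy $u^\perp$ of $\sum_{j>d}\xi_j\phi_j$. All these draws are independent of each other and of $u$. If $c_j(u)$ denotes the cell containing $\xi_j$, set
$$
\tilde u=\sum_{j\le d}\xi_{j,c_j(u)}\phi_j+u^\perp .
$$
The first $d$ coordinates of $\tilde u$ and its tail are independent and have the same laws as those of $u$. Hence $\tilde u\sim\mu$. Moreover,
$$
\mathbb E\|u-\tilde u\|^2\le d\eta^2+2\sum_{j>d}\operatorname{Var}\xi_j\le3\epsilon^{2/\vartheta}.
$$
Hölder continuity and Jensen's inequality now give
$$
\mathbb E\|\Psi^\dagger(u)-\Psi(\tilde u)\|^2\le2\,\mathbb E\|\Psi^\dagger(u)-\Psi^\dagger(\tilde u)\|^2+2\epsilon^2\le C\epsilon^2 .
$$
By Markov's inequality, we can fix the representatives and $u^\perp$ so that $\|u^\perp\|^2\le3\,\mathbb E\|u\|^2$ and the expectation over $u$ alone is at most $3C\epsilon^2$.

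For each $j\le d$, define a continuous piecewise linear function $\varrho_j$ as follows. On each cell $c$ meeting $[-H,H]$, it equals $\xi_{j,c}$ at all points whose distance from the grid is at least $\kappa/2$. It is linear between these plateaus and constant beyond the outermost ones. Each $\varrho_j$ is a ReLU network with size and weights at most $\mathrm{poly}(1/\epsilon)$.

Consider the PCA-Net with encoder $u\mapsto(\xi_1,\dots,\xi_d)$, decoder $\mathcal D$, and network
$$
\xi\mapsto\psi\Big(\mathcal E\Big(\sum_{j\le d}\varrho_j(\xi_j)\phi_j+u^\perp\Big)\Big).
$$
Its complexity is at most $\mathrm{poly}(1/\epsilon)$. On $\mathcal G$ its output is $\Psi(\tilde u)$, and this remains so when the encoded input is perturbed by at most $\kappa/2$. Outside $\mathcal G$, the bound (11) applies under any perturbation. Thus (3) holds with error $C\epsilon$ and tolerance $\kappa/2\ge1/\mathrm{poly}(1/\epsilon)$. This completes the proof of Theorem 9. ∎
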